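# Exact Sparse Recovery with Rational Dictionaries in Fixed Time by Threshold Networks of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Networks of thresholds and fixed weighted sums are a standard model for analog sparse recovery. We ask whether such a network, of polynomial size, can return the exact answer by a deadline independent of its input and initial state. For every rational dictionary we construct, in polynomial time, a network with signed-power feedback whose output equals a Lasso minimizer after a fixed time. The time bound does not depend on the initial state, the real-valued data, the dictionary or the dimensions. We also construct feedforward networks of polynomial size that recover every $s$-sparse real signal exactly, from $2s$ Vandermonde measurements or, with high probability and stably under noise, from $O(s\log(eN/s))$ random sign measurements. The main tool is a continuous version of the Frank–Tardos rounding. It turns a polynomial-time algorithm for a piecewise linear map with short rational coefficients into an exact network. The networks are large, and their weights and internal signals are assumed exact.

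*Keywords:* Sparse Recovery, Threshold Network, Fixed-Time Convergence, Lattice Reduction

## 1. Introduction

Sparse recovery (SR) asks for a signal $\omega\in\mathbb R^N$ with at most $s$ nonzero entries, given

$$y=\Phi\omega+\varepsilon, \tag{1}$$

where $\Phi\in\mathbb R^{M\times N}$ is the dictionary, $\varepsilon$ is noise, and usually $M<N$. A common estimate is a minimizer of the Lasso problem

$$\min_{a\in\mathbb R^N}\ \tfrac12\|y-\Phi a\|_2^2+\lambda\|a\|_1 . \tag{2}$$

Threshold networks have been proposed for this task in both continuous and discrete time. We recall what is known in each setting.

### 1.1. From the LCA to Fixed-time Feedback

Write $u_+=\max(u,0)$, and let $H_\lambda(u)=(u-\lambda)_+-(-u-\lambda)_+$ be the soft threshold. Scalar functions act on vectors entrywise. The locally competitive algorithm (LCA) [2] is the system

$$\dot u=-\psi\big(u+(\Phi^T\Phi-I)H_\lambda(u)-\Phi^Ty\big),\qquad \hat a=H_\lambda(u), \tag{3}$$

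with $\psi(v)=v$. Yu, Zheng and Barbot [3] replaced $\psi$ by a fractional power. Ren et al. [1] then proposed

$$\psi(v)=(|v|^\alpha+|v|^\beta)\operatorname{sign}(v),\qquad 0<\alpha<1<\beta, \tag{4}$$

to obtain a settling time independent of the initial state. Their analysis requires $\Phi$ to be nearly isometric on every visited active set. For $M<N$ this excludes some initial states, and the settling time of (3) is then generally unbounded (Remark 1).

Garg and Baranwal [4] proposed a related proximal flow, whose key contraction estimate is proved for sparse states. They raised the problem of converting fixed time into a fixed number of iterations. Wu et al. [5] obtained a settling time independent of the data, for dictionaries of full column rank or with a ridge term. Their Newton flow starts from a positive state and solves a state-dependent linear system at every instant, so it is not a threshold network.

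### 1.2. From Approximate to Exact Threshold Networks

A fixed number of thresholding iterations forms a feedforward network of rectifiers $u\mapsto u_+$. Unrolled algorithms of this kind have errors that decay geometrically with depth [6]. Bamberger, Heckel and Krahmer [7] showed that two hidden layers achieve any positive error, without a construction or a bound on the width. Pursuit algorithms terminate exactly [8], but they select supports discontinuously and solve linear systems that depend on the selection.

The obstacle to exact networks is continuity. A network can simulate a digital algorithm on rounded data, but rounding a real input is both inexact and discontinuous. Moreover, the answer may depend on arbitrarily small components of the input.

We overcome this by writing the real input, continuously and exactly, as a nonnegative combination of a few short integer vectors. These vectors satisfy every short homogeneous linear inequality that the input satisfies. A digital algorithm is run on each vector, and the answers are added. Frank and Tardos [9] found such a sign-preserving rounding by a discontinuous procedure. For comparisons of single coordinates, a continuous decomposition underlies the Lovász extension [10].

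The contributions are the following.

(i) A feedforward network of polynomial size performs this decomposition (Theorem 2). Consequently, every piecewise linear map with short rational coefficients that is computable in polynomial time has an exact contractive network of polynomial size. The network can be feedforward if the values at integer points have a short common denominator (Theorem 3).

(ii) For every rational dictionary, a polynomial-size network with the feedback (4) solves (2) exactly, for all real $y$, all $\lambda>0$ and all initial states. Its settling time is at most $2\big(\frac1{1-\alpha}+\frac1{\beta-1}\big)$. No rank, isometry or uniqueness assumption is needed (Theorem 4).

(iii) Feedforward networks of polynomial size recover all $s$-sparse signals exactly from $2s$ Vandermonde measurements, which is the smallest possible number. With high probability they do so stably from $O(s\log(eN/s))$ random sign measurements (Theorem 5).

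The constructions use many more nodes than the LCA, and weights of polynomial bit length, which may be exponentially large or small. No robustness to errors inside the network is claimed.

Section 2 describes the dynamical system. Section 3 proves the decomposition and the general representation theorem. Section 4 applies them to SR, and Section 5 concludes.

## 2. Threshold Networks with Fixed-time Convergence

### 2.1. Preliminary of Threshold Networks

Throughout, $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\gamma\in\{1/2,1/4,1/8,\dots\}$.

**Definition 1.** A *threshold network* is a triple $(W,E,C)$ of rational matrices. Its *size* is their total bit length. It is *feedforward* if $W$ is strictly lower triangular, and *$\gamma$-contractive* if $\|W\|\le\gamma$. In either case the equation

$$u^*=Wu^*_++Ex \tag{5}$$

has a unique solution for each real input $x$, and the network *computes* $x\mapsto Cu^*_+$.

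Feedforward threshold networks are the usual ReLU networks without biases. They compute linear combinations, maxima, minima and absolute values, and they sort $n$ numbers with $O(n^2)$ nodes. The contraction condition and the next rescaling are familiar from implicit models [11].

**Lemma 1.** *Suppose that every node receives signals only from the input and from earlier nodes, except within a final group whose mutual couplings have absolute row sums at most $\gamma/2$. Then a $\gamma$-contractive network with the same equilibrium output can be constructed in time polynomial in the size and $\log(1/\gamma)$.*

*Proof.* Let $\rho=\gamma/(2+2\|W\|)$. Multiply the state of the $k$-th node outside the final group by $\rho^k$, and all states in that group by the next power of $\rho$. The rectifier commutes with positive scaling, so the weights can be adjusted to preserve the output. Couplings within the final group are unchanged. All other entries of $W$ are multiplied by at most $\rho$. ∎

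**Definition 2** ([12]). An equilibrium is *fixed-time stable* if it is Lyapunov stable and all solutions, from all initial states, equal it after a common time $T_{\max}$.

### 2.2. Dynamical System with Fixed-time Convergence

We keep the feedback (4) and allow a general wiring:

$$\dot u=-\psi(u-Wu_+-Ex),\qquad \hat a=Cu_+ . \tag{6}$$

**Theorem 1.** *For a $\gamma$-contractive network and any constant input $x$, the equilibrium $u^*$ of (6) is fixed-time stable with*

$$T_{\max}=\frac1{1-\gamma}\Big(\frac1{1-\alpha}+\frac1{\beta-1}\Big). \tag{7}$$

*Proof.* The vector field is continuous, so solutions exist. Let $v=\|u-u^*\|$. The argument of $\psi$ equals $(u-u^*)-W(u_+-u_+^*)$. If $v>0$ and coordinate $i$ attains $v$, then the $i$-th entry of this argument has the sign of $u_i-u_i^*$ and modulus at least $(1-\gamma)v$. Hence $\dot v\le-\psi((1-\gamma)v)$ almost everywhere. Thus $v$ is nonincreasing, solutions are global, and $v$ vanishes after a time at most

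$$\int_0^\infty\frac{dv}{\psi((1-\gamma)v)}\le\frac1{1-\gamma}\Big(\int_0^1v^{-\alpha}dv+\int_1^\infty v^{-\beta}dv\Big)=T_{\max}.\qquad∎$$

The last step is the scalar estimate of [1, 12]. For a feedforward network there is also a discrete counterpart. The iteration

$$u^{k+1}=Wu^k_++Ex \tag{8}$$

reaches $u^*$ from any initial state in at most as many steps as there are nodes. The real difficulty is therefore to find a small contractive or feedforward network with the correct output.

**Remark 1.** The wiring of (3) does not suffice. Suppose that $\Phi h=0$ for a vector $h$ with no zero entry, as holds almost surely for Gaussian $\Phi$ with $M<N$. Start (3) at $u(0)=Rh+\lambda\operatorname{sign}(h)$, and let $F$ be the argument of $\psi$. Its initial value does not depend on $R$.

While all nodes are above threshold, $\dot F=-\Phi^T\Phi\,\psi(F)$, so $\sum_i\int_0^{F_i}\psi$ is nonincreasing. The speed is then bounded independently of $R$. Moving a distance $R\min_i|h_i|/2$ takes time $\Omega(R)$, so the settling time is unbounded. This agrees with the linear transient in the bounds of [13].

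## 3. Exact Networks for Piecewise Linear Maps

We first explain how a network carries digital information. We then construct the decomposition and use it to evaluate piecewise linear maps.

### 3.1. Continuous Quantization

A *token* $(\mu,\sigma)$ is a list of network signals $\mu,\mu\sigma_1,\dots,\mu\sigma_b$, where $\mu\ge0$ and $\sigma\in\{0,1\}^b$ depend on the input. We call $\mu$ its *level* and $\sigma$ its *word*. The token is *active* if $\mu>0$. Its word can change without a discontinuity where the level vanishes.

Tokens can be scaled by positive constants, and tokens of equal level can be concatenated. Feedforward networks also perform four further operations.

1. *Computing.* The signals $\mu-\mu\sigma_1$ and $(\mu\sigma_1+\mu\sigma_2-\mu)_+$ implement NOT and AND at level $\mu$. So any Boolean circuit, and hence any polynomial-time algorithm, can be applied to the word at polynomial cost.
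2. *Lowering.* If $0\le\nu\le\mu$, then $\nu\sigma_k=\min(\nu,\mu\sigma_k)$, which gives the token $(\nu,\sigma)$.
3. *Merging.* If at most one of two tokens is active, their sum is a token.
4. *Reading.* If the word encodes a vector $z$ in fixed-point binary, then $\mu z$ is a fixed linear combination of the signals.

The next lemma computes barycentric coordinates in a fine triangulation of Freudenthal type [14]. It is an exact, continuous form of bit extraction by networks [15].

**Lemma 2.** *A feedforward network of size $\operatorname{poly}(n,p)$ maps each $(\tau,x)\in\mathbb R\times\mathbb R^n$ with $\|x\|\le2\tau$ to tokens $(\mu_j,\zeta_j)$, $0\le j\le n$, with $\zeta_j\in2^{-p}\mathbb Z^n\cap[-2,2]^n$ and*

$$\sum_j\mu_j=\tau,\qquad \sum_j\mu_j\zeta_j=x,\qquad \|\zeta_j-x/\tau\|\le2^{-p}\ \text{ if }\mu_j>0. \tag{9}$$

*Proof.* Fix a coordinate $i$ and put $r=(x_i+2\tau)/4\in[0,\tau]$. After $k$ steps we maintain two tokens $(\mu,m)$ and $(\mu',m')$, with integer words in $[0,2^k]$, such that

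$$\mu+\mu'=\tau,\qquad \mu m+\mu'm'=2^kr,\qquad |m-m'|=1\ \text{ if both are active.}$$

Start with $(\tau-r,0)$ and $(r,1)$. At each step, the first new token is $(2\min(\mu,\mu'),\,m+m')$. The second is the merger of $((\mu-\mu')_+,2m)$ and $((\mu'-\mu)_+,2m')$. Direct substitution shows that the three properties persist.

After $p+2$ steps, replace each word $m$ by $2^{-p}m-2$. We obtain two tokens, of levels $\ell_i$ and $\tau-\ell_i$, whose weighted sum is $x_i$. Their active words lie within $2^{-p}$ of $x_i/\tau$.

Now sort $\ell_1,\dots,\ell_n$ into $r_1\le\dots\le r_n$, and set $r_0=0$ and $r_{n+1}=\tau$. Define

$$\mu_j=r_{j+1}-r_j,\qquad \ell_{ij}=\min(\ell_i,r_{j+1})-\min(\ell_i,r_j).$$

Then $\ell_{ij}\in\{0,\mu_j\}$ and $\sum_j\ell_{ij}=\ell_i$. Lower the two tokens of coordinate $i$ to the levels $\ell_{ij}$ and $\mu_j-\ell_{ij}$, and merge them. This gives the $i$-th coordinate of $\zeta_j$ at level $\mu_j$, and (9) follows. ∎

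### 3.2. Approximate Integer Relations

The *height* of $a\in\mathbb Z^n$ is $\|a\|_1$. Fix an integer $B\ge1$, and put

$$c=2^{n+2},\qquad B_l=c^{\,3n+3-l}B\qquad(0\le l\le3n+3).$$

**Lemma 3.** *There is an integer $K=2^{\operatorname{poly}(n,\log B)}$ with the following property. Let $V\subseteq\mathbb R^n$ be given by a basis of integer vectors of height at most $B_0$. In polynomial time one can compute an integer matrix $Q=Q(V)$, depending only on $V$, such that*

1. *$Q^2=Q$, $\|Q\|\le K$, and $a^TQ=a^T$ for all $a\in V$;*
2. *$\|Qv\|\le K\max_{a\in A}|a^Tv|$ for every $v\in\mathbb R^n$ and every set $A$ of integer vectors of height at most $B_0$ that spans $V$.*

*Proof.* For $V=\{0\}$ take $Q=0$. Otherwise let $r=\dim V$. The reduced row echelon basis depends only on $V$ and has polynomial bit length. Clearing its denominators gives an integer $r\times n$ matrix $A_0$.

The Hermite normal form algorithm [16, Ch. 5] computes, deterministically and in polynomial time, a unimodular matrix $U$ with $A_0U=[A_1\ \ 0]$ and $A_1$ nonsingular. Set $Q=U\operatorname{diag}(I_r,0)U^{-1}$. This is an integer projection of polynomial bit length, and $A_0Q=A_0$. This proves 1.

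The first $r$ rows of $U^{-1}$ form $A_1^{-1}A_0$, so all rows of $Q$ lie in $V$. Express these rows through $r$ independent members of $A$. A nonzero integer minor has modulus at least one, so Cramer's rule bounds the coefficients by $2^{\operatorname{poly}(n,\log B)}$. This proves 2. ∎

Now set

$$\kappa=12KB_0,\qquad \theta_l=\kappa^{-l},\qquad p=\lceil\log_2(B_0/\theta_{3n+3})\rceil .$$

Note that $p=\operatorname{poly}(n,\log B)$ and $\kappa\ge B_0\ge c>n+1$. For $\xi\in\mathbb R^n$ define

$$V_l(\xi)=\operatorname{span}\{a\in\mathbb Z^n:\ \|a\|_1\le B_l,\ |a^T\xi|\le\theta_l\}. \tag{10}$$

These spaces decrease as $l$ increases. Lattice reduction locates them approximately, as in algorithms for integer relations [17, 18].

**Lemma 4.** *Given $\zeta\in2^{-p}\mathbb Z^n\cap[-2,2]^n$ and $0\le l\le3n+2$, one can compute in polynomial time a subspace $U_l(\zeta)$, with an integer basis of height at most $B_l$, such that*

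$$V_{l+1}(\xi)\subseteq U_l(\zeta)\subseteq V_l(\xi)\qquad\text{whenever }\|\xi-\zeta\|\le2^{-p}. \tag{11}$$

*Proof.* Equip $\mathbb Z^n$ with the Euclidean norm given by

$$|a|_*^2=\|a\|_2^2/B_{l+1}^2+(a^T\zeta)^2/\theta_{l+1}^2 .$$

The LLL algorithm [17] finds in polynomial time a basis $b_1,\dots,b_n$ of $\mathbb Z^n$ whose Gram–Schmidt vectors $\tilde b_j$ satisfy $|b_i|_*\le2^{n/2}|\tilde b_j|_*$ for $i\le j$. Let $r$ be the largest index with $|\tilde b_r|_*\le3$, or $r=0$ if there is none. Put $U_l(\zeta)=\operatorname{span}(b_1,\dots,b_r)$.

An integer vector outside this space has norm at least $\min_{j>r}|\tilde b_j|_*>3$. A generator $a$ of $V_{l+1}(\xi)$ satisfies $|a^T\zeta|\le\theta_{l+1}+B_02^{-p}\le2\theta_{l+1}$, so $|a|_*\le\sqrt5$. This gives the first inclusion.

For $i\le r$ we have $|b_i|_*\le3\cdot2^{n/2}$. Therefore

$$\|b_i\|_1\le3\sqrt n\,2^{n/2}B_{l+1}\le B_l,\qquad |b_i^T\xi|\le(3\cdot2^{n/2}+1)\theta_{l+1}\le\theta_l .$$

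This gives the second inclusion. ∎

### 3.3. Exact Decomposition of the Input

We say that $z$ *conforms* to $x$ if

$$a^Tx\ge0\ \Longrightarrow\ a^Tz\ge0\qquad\text{for all }a\in\mathbb Z^n\text{ with }\|a\|_1\le B.$$

This relation is transitive. Applying it to $\pm a$ shows that it also preserves equations.

**Theorem 2.** *In time $\operatorname{poly}(n,\log B)$ one can construct a feedforward network that maps every $x\in\mathbb R^n$ to $(n+1)^2$ tokens $(\nu_j,z_j)$, with $z_j\in\mathbb Z^n$, such that*

$$x=\sum_j\nu_jz_j,\qquad z_j\text{ conforms to }x\text{ whenever }\nu_j>0. \tag{12}$$

*Proof.* The network has $n+1$ stages, indexed by $l=0,3,\dots,3n$. Each stage receives a pair $(\tau,x)$ with $\|x\|\le2\tau$, emits $n+1$ tokens, and passes on a remainder $(\tau',x')$. The first stage receives $(\|x\|,x)$. The idea is to subtract vectors that satisfy the approximate relations of $x$ exactly, until one of these relations is no longer small compared with the remainder.

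*Construction of stage $l$.* Apply Lemma 2 to obtain tokens $(\mu_j,\zeta_j)$. On each word compute

$$Q_j=Q(U_{l+1}(\zeta_j)),\qquad w_j=\zeta_j-Q_j\zeta_j,$$

and a bit $\chi_j$ that equals $1$ exactly when $U_l(\zeta_j)=U_{l+2}(\zeta_j)$. Since $Q_j$ is an integer matrix, $w_j\in2^{-p}\mathbb Z^n$. With the constant $\eta=3K\theta_{l+2}$, form

$$e=\sum_j\mu_jQ_j\zeta_j,\qquad \nu_j=\big(\mu_j\chi_j-\|e\|/\eta\big)_+ . \tag{13}$$

Emit the lowered tokens $(\nu_j,w_j)$, and pass on

$$\tau'=\tau-\sum_j\nu_j,\qquad x'=x-\sum_j\nu_jw_j=\sum_j(\mu_j-\nu_j)w_j+e. \tag{14}$$

All of these are feedforward operations of polynomial size. If $\tau=0$, every signal vanishes. For $\tau>0$ write $\xi=x/\tau$, and write $\xi'=x'/\tau'$ if $\tau'>0$. We prove two claims.

(A) The vector $x'$, and every $w_j$ with $\nu_j>0$, conform to $x$. Moreover, $\|x'-\tau'\xi\|\le2\eta\tau'$.

(B) Either $\tau'=0$, or $\dim V_{l+3}(\xi')<\dim V_l(\xi)$.

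By (9) and (11), every active token $(\mu_j,\zeta_j)$ satisfies

$$V_{l+3}(\xi)\subseteq U_{l+2}(\zeta_j)\subseteq V_{l+2}(\xi)\subseteq U_{l+1}(\zeta_j)\subseteq V_{l+1}(\xi)\subseteq U_l(\zeta_j)\subseteq V_l(\xi). \tag{15}$$

*Case 1: $\chi_j=0$ for every active token.* Then $(\tau',x')=(\tau,x)$, and (A) is immediate. Some inclusion in (15) is strict, which gives (B).

*Case 2: $\chi_j=1$ for some active token.* Then (15) gives $V_{l+1}(\xi)=V_{l+2}(\xi)=:V$. Applying (15) again, every active token has $U_{l+1}(\zeta_j)=V$, whatever its own bit is. All active tokens therefore compute the same matrix $Q=Q(V)$, and $e=Qx$ exactly.

Lemma 3, applied to the generators of $V_{l+2}(\xi)$, gives $\|Q\xi\|\le K\theta_{l+2}$. Hence $\|e\|\le\eta\tau$, and every active token satisfies

$$\|w_j-\xi\|=\|(I-Q)(\zeta_j-\xi)-Q\xi\|\le(1+K)2^{-p}+K\theta_{l+2}\le\eta. \tag{16}$$

By (13),

$$\tau'\ge\sum_j\min(\mu_j,\|e\|/\eta)\ge\min(\tau,\|e\|/\eta)=\|e\|/\eta.$$

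Together with (14) and (16), this yields $\|x'-\tau'\xi\|\le2\eta\tau'$. In particular, $x'=0$ if $\tau'=0$.

Let $a$ be an integer vector of height at most $B_{l+1}$. There are two possibilities.

- If $a\in V$, then $a^Tw_j=0$ for all active tokens, and so $a^Tx'=a^Tx$.
- If $a\notin V$, then $|a^T\xi|>\theta_{l+1}$ by (10). Since $2\eta B_0=\theta_{l+1}/2$, the numbers $a^Tw_j$ for active tokens have the sign of $a^T\xi$ and modulus greater than $\theta_{l+1}/2$. The same holds for $a^T\xi'$ when $\tau'>0$.

As $B\le B_{l+1}$, this proves (A).

For (B), suppose that $\tau'>0$, and let $a$ be a generator of $V_{l+3}(\xi')$. The second possibility is excluded, so $a\in V$ and

$$|a^T\xi|=(\tau'/\tau)\,|a^T\xi'|\le\theta_{l+3}.$$

Thus $V_{l+3}(\xi')\subseteq V_{l+3}(\xi)\subseteq V_l(\xi)$.

Assume that these three spaces are equal. Then they equal $V$, and by (15) every active token has $\chi_j=1$. Now (13) gives $\tau'\le(n+1)\|e\|/\eta$. Since $Qw_j=0$ for active tokens, we have $Qx'=e$. Therefore

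$$\|Q\xi'\|\ge\frac{\eta}{n+1}=\frac{3K\kappa\,\theta_{l+3}}{n+1}>K\theta_{l+3}.$$

This contradicts Lemma 3 for the generators of $V_{l+3}(\xi')=V$, and proves (B).

*Conclusion.* By (A), each stage changes $x/\tau$ by at most $2\eta\le1/(n+1)$. So every stage receives a pair with $\|x\|\le2\tau$. A dimension cannot decrease $n+1$ times in $\mathbb R^n$, so by (B) the last remainder is zero. The emitted tokens therefore sum to the original input, and the active ones conform to it by transitivity. Rescaling them to $(2^{-p}\nu_j,2^pw_j)$ makes their words integral. ∎

### 3.4. Evaluation of Piecewise Linear Maps

A digital algorithm returns fractions, whereas a token can be read only at a fixed binary scale. A weak feedback loop performs the missing division.

**Lemma 5.** *Let a Boolean circuit of size $T$ map the words in Theorem 2 to rational vectors $g(z)$, written as fractions. Then*

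$$x\mapsto\sum_j\nu_jg(z_j) \tag{17}$$

*is computed by a $\gamma$-contractive network constructible in time $\operatorname{poly}(n,\log B,T,\log(1/\gamma))$. Given a positive integer $D$, one can also construct, in time $\operatorname{poly}(n,\log B,T,\log D)$, a feedforward network that computes (17) whenever $Dg(z_j)$ is integral for all active tokens.*

*Proof.* For the second statement, compute the words $Dg(z_j)$, read them, and give the output the weight $1/D$.

For the first, treat each token and the positive and negative part of each coordinate separately. It suffices to produce $v^*=\nu P/R$ from a token of level $\nu$ that contains integers $0\le P<2^b$ and $1\le R<2^b$. Let $m=b+\log_2(2/\gamma)$. On the word, perform the division with remainder

$$2^m=qR+h,\qquad h=\sum_{k<b}2^kh_k<R,\qquad h_k\in\{0,1\}.$$

The signals $\nu Pq$ and $\nu(1-h_k)$ are now available. Add $b$ nodes with equilibrium equations

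$$u_k=v-2^b\nu(1-h_k),\qquad\text{where}\quad v=2^{-m}\Big(\nu Pq+\sum_{k<b}2^k(u_k)_+\Big).$$

Their mutual couplings have row sums below $2^{b-m}=\gamma/2$, so the equilibrium is unique. Since $0\le v^*\le2^b\nu$, substituting $v=v^*$ gives $(u_k)_+=h_kv^*$. The defining expression for $v$ then equals $2^{-m}(qR+h)v^*=v^*$. So this is the equilibrium, and the linear readout $v$ equals $v^*$. Apply Lemma 1, with all these nodes as the final group. ∎

Call a map $f$ on $X\subseteq\mathbb R^n$ *piecewise linear of height $B$* if $X$ is a union of cones on each of which $f$ is linear, each cone being defined by inequalities $a^Tx\ge0$ with integer vectors $a$ of height at most $B$. The number of cones is unrestricted.

**Theorem 3.** *Let $f$ be piecewise linear of height $B$ on $X$. Suppose that an algorithm returns $f(z)$, as a vector of fractions, for every $z\in X\cap\mathbb Z^n$, in time polynomial in $n$, $\log B$ and the bit length of $z$.*

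1. *A $\gamma$-contractive network of size $\operatorname{poly}(n,\log B,\log(1/\gamma))$ computes $f$ exactly on all of $X$.*
2. *If $Df(z)$ is integral for all $z\in X\cap\mathbb Z^n$, for some positive integer $D$, then a feedforward network of size $\operatorname{poly}(n,\log B,\log D)$ does so.*

*Both networks can be constructed in polynomial time.*

*Proof.* Let $x$ lie in one of the cones. By (12), every active $z_j$ lies in the same cone, so $f(x)=\sum_j\nu_jf(z_j)$. Apply Lemma 5 to a circuit that simulates the algorithm and returns zero if no valid output appears within the time bound. ∎

**Remark 2.** For maps on all of $\mathbb R^n$, these hypotheses are also necessary, if the algorithm may use the network as advice. For each activation pattern, (5) is a nonsingular linear system. Hence the computed map is piecewise linear, with $\log B$ polynomial in the network size. Its value at an integer point has polynomial bit length and is found by iterating (8) and rounding with continued fractions. For a feedforward network, the product of the denominators of its weights serves as $D$.

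**Remark 3.** Theorem 3 also applies outside SR. The maximum weight of a matching in a graph with $n$ edges is a piecewise linear function of the edge weights, of height $n$. It is integral at integer points and computable in polynomial time [19]. It therefore has an exact ReLU network of polynomial size. Hertrich and Sering [20] constructed such networks for maximum flows and minimum spanning trees, and asked about assignment and matching.

## 4. Results for Sparse Recovery

### 4.1. Exact Solution of the Lasso in Fixed Time

**Theorem 4.** *Let $\Phi$ be any rational matrix, of bit length $L$. In time $\operatorname{poly}(L,\log(1/\gamma))$ one can construct two networks with input $(y,\lambda)$ such that the following holds. For every $y\in\mathbb R^M$ and $\lambda>0$ there is a minimizer $a^*$ of (2) for which:*

1. *the first network is $\gamma$-contractive, and every solution of (6), from any initial state, satisfies $\hat a(t)=a^*$ for all $t\ge T_{\max}$, with $T_{\max}$ given by (7);*
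2. *the second network is feedforward, and its output $\tilde a$ satisfies $|\tilde a_i-a_i^*|\le\gamma|a^*_i|$ for every $i$. In particular, it has exactly the support and signs of $a^*$.*

*Proof.* Take a minimizer $a^\circ$ with the smallest possible support $S$, and let $\sigma$ be its sign vector. The columns of $\Phi_S$ are independent. Otherwise the objective would be locally affine, hence constant, along a kernel direction supported in $S$, and we could move until a coordinate vanished.

Define a linear map $\ell$, with values supported in $S$, by

$$\ell(y',\lambda')_S=(\Phi_S^T\Phi_S)^{-1}(\Phi_S^Ty'-\lambda'\sigma_S).$$

By the optimality conditions, $\ell(y',\lambda')$ minimizes (2) for the data $(y',\lambda')$ throughout the cone

$$\lambda'\ge0,\qquad \sigma_i\,\ell(y',\lambda')_i\ge0\ \ (i\in S),\qquad \|\Phi^T(y'-\Phi\ell(y',\lambda'))\|\le\lambda'. \tag{18}$$

This cone contains $x=(y,\lambda)$, and $\ell(x)=a^\circ$. By Cramer's rule, its inequalities can be written with integer coefficients of height at most $B=2^{\operatorname{poly}(L)}$, uniformly in $S$ and $\sigma$. Apply Theorem 2 with this $B$. Every active $z_j$ then lies in (18).

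For integer data $z=(y',\lambda')$ with $\lambda'\ge0$, let $g(z)$ be a minimizer of least $\ell_1$ norm. It can be computed exactly in polynomial time. First solve the convex quadratic program (2) [21]. All minimizers have the same image under $\Phi$, so it remains to minimize the $\ell_1$ norm with this image fixed, which is a linear program. Set $g(z)=0$ if $\lambda'<0$.

For each active token,

$$\Phi g(z_j)=\Phi\ell(z_j),\qquad \|g(z_j)\|_1\le\|\ell(z_j)\|_1=\sigma^T\ell(z_j).$$

Put $a^*=\sum_j\nu_jg(z_j)$. By (12) and the linearity of $\ell$, we have $\Phi a^*=\Phi a^\circ$ and

$$\|a^*\|_1\le\sum_j\nu_j\|g(z_j)\|_1\le\sigma^T\ell(x)=\|a^\circ\|_1. \tag{19}$$

So $a^*$ is a minimizer. Lemma 5 and Theorem 1 give statement 1.

Since $\lambda>0$ and $a^\circ$ is optimal, equality holds throughout (19). Hence $|a_i^*|=\sum_j\nu_j|g(z_j)_i|$ for every $i$. The nonzero entries of $g(z_j)$ have modulus at least $2^{-b}$, for some $b=\operatorname{poly}(L)$. Round them to multiples of $\gamma2^{-b}$, and apply the feedforward part of Lemma 5 with $D=2^b/\gamma$. Each term has relative error at most $\gamma$, which gives statement 2. ∎

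**Remark 4.** Exact values in Theorem 4 do require feedback, if the size is to remain polynomial. Let $\Phi$ be $I_{3m}$ with one additional row $h^T$, where $h$ lists each of $1,2,\dots,2^{m-1}$ three times. Since $\Phi$ has full column rank, every support $S$ occurs on an open set of data. There the derivative of $a_S^*$ with respect to the last measurement is $h_S/(1+\|h_S\|_2^2)$.

Every odd prime below $4^m$ occurs as such a denominator. The slopes of a feedforward network are integer polynomials in its weights, so each of these primes must divide the denominator of some weight. The size is then exponential in $m$.

### 4.2. Exact Recovery in a Fixed Number of Iterations

For the recovery of $\omega$ itself, two standard dictionaries have no such obstruction.

**Theorem 5.** *In each of the following cases, a feedforward network with the stated property can be constructed in time $\operatorname{poly}(M,N)$.*

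1. *Let $M=2s\le N$ and $\Phi_{ik}=k^{\,i-1}$. The network maps $\Phi\omega$ to $\omega$ for every $s$-sparse $\omega\in\mathbb R^N$.*
2. *Let $N\ge6s$ and $M\ge C_0s\log(eN/s)$, and let $\Phi$ have independent uniform $\pm1$ entries. With probability at least $1-e^{-c_0M}$, the output $\hat a$ on the input (1) satisfies*

$$\|\hat a-\omega\|_2\le6\|\varepsilon\|_2/\sqrt M \tag{20}$$

*for every $s$-sparse $\omega\in\mathbb R^N$ and every $\varepsilon\in\mathbb R^M$. Here $C_0,c_0>0$ are absolute constants.*

*In both cases, iteration (8) reaches this output from any initial state in a polynomial number of steps independent of the signal. After the rescaling of Lemma 1, system (6) reaches it by the time (7).*

*Proof.* Let $X$ be the union of the spaces $\operatorname{span}\Phi_S$ with $|S|=s$. When every $2s$ columns are independent, $f(\Phi\omega)=\omega$ is well defined on $X$. By Cramer's rule it is piecewise linear of height $2^{\operatorname{poly}(M,N)}$. To apply Theorem 3, we need a polynomial-time decoder and a common denominator.

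1) Every $2s$ columns are independent, and Prony's method is a decoder. Given $z=\Phi\omega$, find a nonzero polynomial $q(t)=\sum_{k=0}^sq_kt^k$ with $\sum_kq_kz_{i+k}=0$ for $1\le i\le s$. These equations say that $\sum_jq(j)\omega_jj^{\,i-1}=0$, so $q$ vanishes on the support of $\omega$. It has at most $s$ roots, and a linear system on its roots in $\{1,\dots,N\}$ gives $\omega$.

The determinant of the first $s$ rows of $\Phi_S$ is the product of the differences $k-k'$ over $k'<k$ in $S$. It divides $(N!)^s$. So $D=(N!)^s$ is a common denominator of polynomial bit length.

2) With probability $1-e^{-\Omega(M)}$, the matrix $\Phi/\sqrt M$ has restricted isometry constant $\delta_{6s}\le1/4$ [22, Ch. 9]. Then $\ell_1$ minimization recovers every $s$-sparse vector [22, Ch. 6], so linear programming is a decoder.

*Common denominator.* Subtract the first row of $\Phi$ from each of the others and divide by two, obtaining an integer matrix $A$. Conditionally on the first row, its entries are independent, and each is uniform on $\{0,1\}$ or on $\{0,-1\}$. Take two disjoint blocks of $m=\lfloor(M-1)/2\rfloor$ rows.

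Over any field, a $d$-dimensional subspace contains at most $2^d$ of the $2^m$ possible values of a column of a block. So $s$ given columns of a block are dependent with probability at most $2^{s-m}$.

Fix $S$. If its columns in the first block are independent over $\mathbb Q$, they have a nonzero maximal minor of modulus at most $s!$. This minor has at most $s^2$ prime divisors. Apply the dependence bound to the second block modulo each of these primes. It follows that, except with probability

$$\binom Ns(1+s^2)2^{s-m}=e^{-\Omega(M)},$$

the maximal minors of every $A_S$ have greatest common divisor one. By Cramer's rule, an integral $A_Sv$ then forces $v$ to be integral. If $\Phi\omega$ is integral, so is $A(2\omega)$. Hence $D=2$ is a common denominator, and Theorem 3 gives a network $\mathcal N$ that is exact on $X$.

*Stability.* The network $\mathcal N$ has a Euclidean Lipschitz constant $\Lambda\le2^{\operatorname{poly}(M,N)}$, so $\|\mathcal N(y)-\omega\|_2\le\Lambda\|\varepsilon\|_2$. We reduce this constant by adaptive soft thresholding, a known iteration (see, e.g., [23]).

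Let $\mathcal S(v)=H_r(v)$, where $r$ is the $(2s+1)$-th largest modulus of an entry of $v$. A feedforward network computes $\mathcal S$ by sorting, and $\mathcal S(v)$ is $2s$-sparse. Let $J$ consist of the support of $\omega$ and the $2s+1$ largest positions of $v$. At least $s+1$ of these positions lie outside the support, so $\sqrt s\,r\le\|(v-\omega)_J\|_2$. Consequently,

$$\|\mathcal S(v)-\omega\|_2\le\|(v-\omega)_J\|_2+\sqrt s\,r\le2\|(v-\omega)_J\|_2. \tag{21}$$

Set $a^0=\mathcal S(\mathcal N(y))$ and $a^{k+1}=\mathcal S\big(a^k+M^{-1}\Phi^T(y-\Phi a^k)\big)$. At each step, $J$ and the support of $a^k$ together have at most $6s$ elements. So (21) and $\delta_{6s}\le1/4$ give

$$\|a^{k+1}-\omega\|_2\le\tfrac12\|a^k-\omega\|_2+\sqrt5\,\|\varepsilon\|_2/\sqrt M .$$

Also $\|a^0-\omega\|_2\le2\Lambda\|\varepsilon\|_2$. After $\lceil\log_2(2\Lambda\sqrt M)\rceil$ steps, a polynomial number, the error is at most $(1+2\sqrt5)\|\varepsilon\|_2/\sqrt M$. This proves (20). The final assertions follow from (8), Lemma 1 and Theorem 1. ∎

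**Remark 5.** The number $2s$ in statement 1 is optimal, since with fewer rows two different $s$-sparse signals have the same measurements. The bound (20) has no additive error term, and it requires no knowledge of the noise level or the signal amplitudes.

## 5. Conclusion

With a suitable wiring of polynomial size, the signed-power feedback of [1] solves the Lasso exactly in fixed time for every rational dictionary. For Vandermonde dictionaries, and with high probability for random sign dictionaries with enough rows, exact recovery also takes a fixed number of thresholding iterations. Both results follow from one continuous decomposition of real inputs into conforming integer vectors.

The construction assumes exact weights and internal signals. It remains open whether comparable guarantees hold for dictionaries with arbitrary real entries, or with a number of nodes close to that of the LCA.
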